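# Trimming Naive Bayes Classifiers: An Efficient Approximation Scheme with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming a Bayesian classifier means choosing affordable features and a new threshold so as to reproduce the original decisions as often as possible. The known optimal algorithms take exponential time in the worst case, even for naive Bayes. We give a deterministic algorithm that trims any naive Bayes classifier to within $\varepsilon$ of the optimal agreement in time $2^{\tilde O(1/\varepsilon)}N^{O(1)}$, where $N$ is the input length. It meets the budget exactly and makes no assumption on the probabilities, costs, threshold or number of feature values. Under the Exponential Time Hypothesis, the exponent $1/\varepsilon$ is optimal up to logarithmic factors. Unless P = NP, tree-augmented classifiers have no such scheme.

## 1 Introduction

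A classifier may rely on more tests than its user can pay for. Choi and Van den Broeck [2018] proposed to *trim* it: keep a subset of features within a budget, and reset the threshold, so as to maximize the *expected classification agreement* (ECA) with the original. They find an optimal trimming by branch-and-bound, and prove that their bound is exact on each feature subset of a naive Bayes model. Earlier methods kept the threshold fixed [Chen et al., 2015; Choi et al., 2017]. All of these searches may visit exponentially many subsets. We know of no previous polynomial-time guarantee beyond the factor $1/2$ achieved by a constant classifier.

For naive Bayes, trimming asks us to split a sum of independent variables into an observed and a hidden part. Stochastic knapsack problems are related. There, Li and Yuan [2013] handle arbitrary distributions but relax the threshold. De [2018] keeps it exact for restricted distributions, for example in time $n^{\tilde O(1/\varepsilon^2)}$ under bounded kurtosis. We can make neither concession, and our objective involves both parts of the sum under both classes.

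This paper determines the cost of near-optimal trimming, up to logarithmic factors in the exponent. First, we show that the agreement of a subset is controlled by three curves, which can be approximated separately. Second, we summarize these curves by $\tilde O(1/\varepsilon)$ numbers that add up over features, and search over summaries instead of subsets. Lastly, we prove a matching lower bound. The results are theoretical, and we have not optimized the logarithmic factors.

Several of our tools are borrowed. Additive summaries appear in Li and Yuan [2013], their LP rounding in Segev and Singla [2021], and summaries of logarithms of Fourier transforms in Diakonikolas et al. [2016]. The closest technical work is the knapsack counting algorithm of Chen et al. [2026]. It separates a low-rank core from a few exceptions, shortens the core by the method of Frank and Tardos [1987], and expands thresholds into periodized dyadic windows. We use all three devices. Their task is to estimate one given sum, whereas our summary must be valid for every subset that matches it.

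## 2 Approximate Trimming

A naive Bayes classifier $\alpha=(C,\mathbf F,T)$ has a class $C\in\{0,1\}$ and finite-valued features $F_1,\dots,F_n$ that are independent given $C$. Its decision is
$$h(\mathbf f)=[\Pr(C=1\mid\mathbf f)\ge T].$$
Write $\pi_y=\Pr(C=y)$, and write $P_y$ and $\mathbb E_y$ for probability and expectation given $C=y$. We assume $0<\pi_1<1$ and $0<T\le1$, since otherwise $h$ is constant.

Feature subsets are sets $S,S'\subseteq[n]$, with complements $R,R'$. The posterior given $\mathbf f_S$ is a strictly increasing function of the likelihood ratio $\Lambda_S=P_1(\mathbf f_S)/P_0(\mathbf f_S)\in[0,\infty]$. We abbreviate $x(S)=\sum_{i\in S}x_i$ for numbers or vectors, and $Y_S=\sum_{i\in S}Y_i$ for random summands. The Kolmogorov distance is
$$d_{\rm Kol}(X,X')=\sup_t|\Pr(X\le t)-\Pr(X'\le t)|.$$

### 2.1 Example and Motivation

Take a uniform class, $T=1/2$, and two sensors that report the class correctly with probabilities $0.7+\eta$ and $0.7$. For any small $\eta>0$, the classifier follows the first sensor. Keeping that sensor gives agreement $100\%$, and keeping the other gives about $58\%$. For $\eta<0$ the roles are reversed.

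Thus two almost equally informative subsets can have very different agreement. An algorithm that begins by rounding the parameters to a fixed precision may lose $42$ percentage points.

### 2.2 Formalization

**Definition 1** (Choi and Van den Broeck). A *trimming* is a pair $(S,T')$. Its $\mathrm{ECA}$ is the probability that $[\Pr(C=1\mid \mathbf F_S)\ge T']=h(\mathbf F)$. The *maximum achievable agreement* is $\mathrm{MAA}(S)=\max_{T'}\mathrm{ECA}(S,T')$. Given positive feature costs and a budget $B\geq 0$, let $\mathrm{ECA}^\star$ be the largest $\mathrm{MAA}(S)$ with $\mathrm{cost}(S)\le B$.

Both constant classifiers count as trimmings. All inputs are rational, with total bit length $N$. A trimming is *$\varepsilon$-optimal* if it costs at most $B$ and its ECA is at least $\mathrm{ECA}^\star-\varepsilon$.

**Theorem 1.** *A deterministic algorithm finds an $\varepsilon$-optimal trimming of any naive Bayes classifier, for any $0<\varepsilon<1/4$, in time*
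$$2^{\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)}\,N^{O(1)}.$$

Since $\mathrm{ECA}^\star\ge1/2$, this is also a $(1-2\varepsilon)$-approximation. By Proposition 3 of Choi and Van den Broeck, the output is within $\varepsilon$ of *every* decision rule on an affordable subset, whether or not that rule thresholds a posterior.

For the proof, let $\varepsilon=2^{-L}$ with an integer $L\ge4$, and let $\tilde O(x)$ mean $O(xL^{O(1)})$. All implied constants are absolute. It suffices to achieve error $\tilde O(\varepsilon)$, because we may first divide $\varepsilon$ by a polylogarithmic factor.

## 3 Searching for a Near-Optimal Trimming

Our search runs over summaries of the following kind.

**Definition 2.** A *sketch* is a family $\sigma_1,\dots,\sigma_n\in\mathbb Q^d$ with $d=\tilde O(1/\varepsilon)$. A set $S'$ *matches* $S$ if $\|\sigma(S)-\sigma(S')\|_\infty\le1$. The sketch is *bounded on $S$* if $\sum_{i\in S}\|\sigma_i\|_\infty\le\varepsilon^{-O(1)}$.

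If $S'$ matches $S$, then $R'$ matches $R$. A constant number of sketches can be concatenated into one.

**Proposition 1.** *Given a sketch, one can list subsets so that every $S$ on which the sketch is bounded is matched by a listed subset of no greater cost. The time is $2^{\tilde O(1/\varepsilon)}$ times a polynomial in the input length.*

**Proposition 2.** *Given $S$, one can compute, in time polynomial in $N/\varepsilon$, a threshold $T'$ and a score that is within $\varepsilon$ of both $\mathrm{ECA}(S,T')$ and $\mathrm{MAA}(S)$.*

**Algorithm 1: Sketch-Trim**

1. Build the candidate sketches of Section 5.
2. For each one, list subsets by Proposition 1 and discard those over budget.
3. Score the remaining subsets and the empty set by Proposition 2.
4. Return the subset with the highest score, together with its threshold.

It remains to build sketches under which matching subsets have nearly equal MAA. All propositions are proved in the appendix.

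## 4 Risk and Overlap Curves

A *test on $S$* is a function $g(\mathbf f_S)\in[0,1]$.

**Definition 3.** For $p,q\in[0,1]$, the *risk curve* and the two *overlap curves* of $S$ are
$$b_S(p)=\sum_{\mathbf f_S}\min\{pP_1(\mathbf f_S),(1-p)P_0(\mathbf f_S)\},$$
$$\Gamma^y_S(q)=\max\{\mathbb E_y[gh]: g\text{ is a test on }S,\ \mathbb E_yg=q\}.$$

The risk measures what $S$ reveals about the class. The overlap measures what it reveals about the decision within one class. In naive Bayes, the same tests are optimal for all three curves, and this has the following consequence.

**Proposition 3.** *If each of the three curves of $S'$ is uniformly within $\delta$ of the corresponding curve of $S$, then $|\mathrm{MAA}(S)-\mathrm{MAA}(S')|\le5\delta$.*

We may therefore treat each class at its own scale and with its own centering, without reconciling the two.

## 5 Sketching Algorithms

The constructions in this section are deterministic and take time $2^{\tilde O(1)}N^{O(1)}$.

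### 5.1 Sketching the Risk

The risk is an integral of the Hellinger transform, which is multiplicative over features. We record logarithms of this transform on a geometric grid.

**Proposition 4.** *One can construct $O(\log 2n)$ sketches with the following property. For every $S$, one of them is bounded on $S$ and ensures $\|b_S-b_{S'}\|_\infty=\tilde O(\varepsilon)$ whenever $S'$ matches $S$.*

### 5.2 Sketching the Overlap

Within one class, $h$ is determined by the sign of a sum of independent weights. We work at the scale where this sum is near zero with probability about $\varepsilon$. Much smaller fluctuations are summarized by their variance, and the others are rounded to integers.

**Proposition 5.** *Fix $y$. One can construct an integer $K=\varepsilon^{-O(1)}$, rationals $v_i\ge0$ with $v([n])\le K$, and probability tables of independent integer variables $Y_i$ with*
$$\sum_i\Pr(Y_i\ne0)\le K,\qquad \max_x\Pr(Y_{[n]}=x)\ge 1/K,\tag{1}$$
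*such that, whenever $|v(S)-v(S')|\le1$ and $s\in\mathbb Z$,*
$$\|\Gamma^y_S-\Gamma^y_{S'}\|_\infty\le O(\varepsilon)+d_{\rm Kol}(Y_S,Y_{S'}+s)+d_{\rm Kol}(Y_R,Y_{R'}-s).$$

The $Y_i$ may still take many values of exponential size. However, the large atom in (1) forces them to have arithmetic structure. This leads to our main technical result.

**Proposition 6.** *Given independent integer variables satisfying (1) with $K=\varepsilon^{-O(1)}$, one can construct integers $u_i$ and $2^{\tilde O(1)}$ sketches, all bounded on $[n]$, with the following property. For every $S$, one of the sketches ensures*
$$d_{\rm Kol}\big(Y_S-u(S),\,Y_{S'}-u(S')\big)=\tilde O(\varepsilon)$$
*whenever $S'$ matches $S$.*

*Proof of Theorem 1.* A candidate sketch concatenates one sketch from Proposition 4 and, for each class, the coordinate $v_i$ and two sketches from Proposition 6. There are $2^{\tilde O(1)}\log 2n$ candidates, so Algorithm 1 has the stated running time.

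Let $S$ be optimal. Consider the candidate whose risk sketch is right for $S$, and whose two sketches for each class are right for $S$ and $R$ respectively. It is bounded on $S$, so an affordable $S'$ matching $S$ is listed. Apply Propositions 4–6, taking $s=u(S)-u(S')=u(R')-u(R)$ for each class. All three curves of $S'$ are then within $\tilde O(\varepsilon)$ of those of $S$. Proposition 3 gives $\mathrm{MAA}(S')\ge\mathrm{ECA}^\star-\tilde O(\varepsilon)$, and scoring loses at most $2\varepsilon$ more. ∎

### 5.3 Complexity

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [Impagliazzo et al., 2001]. Under it, only the logarithmic factors in the exponent of Theorem 1 can be improved.

**Proposition 7.** *Consider naive Bayes classifiers with unit costs and at most a suitable constant number of values per feature. Unless P = NP, an $\varepsilon$-optimal trimming cannot be found in time polynomial in $N/\varepsilon$. Under ETH, there is a constant $a$ such that it cannot be found in time $2^{O(\varepsilon^{-1}/\log^a(1/\varepsilon))}N^{O(1)}$.*

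The theorem also fails for tree-augmented naive Bayes, where each feature may have one feature as an additional parent.

**Proposition 8.** *For every fixed $\varepsilon<1/(2e)$, finding an $\varepsilon$-optimal trimming of a tree-augmented naive Bayes classifier is NP-hard.*

## 6 Conclusion

Naive Bayes classifiers can be trimmed to any fixed accuracy in polynomial time, with a degree that does not depend on the accuracy. Under ETH, the best possible accuracy factor is $2^{\tilde\Theta(1/\varepsilon)}$. Our lower bound uses features with more than two values, and we leave open whether binary features allow a smaller exponent.

## A Proof of Proposition 1

Let the integer $D=\varepsilon^{-O(1)}$ be the bound in Definition 2. Discard indices with $\|\sigma_i\|_\infty>D$. Call a remaining index *large* if $\|\sigma_i\|_\infty>1/(4d)$, and *small* otherwise. The set $S$ has at most $k=4Dd$ large indices.

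Round the large vectors down to multiples of $1/(4k)$. Dynamic programming finds the cheapest set of large indices for each cardinality up to $k$ and each rounded sum. There are $(2Dd)^{O(d)}$ states. Two sets in the same state have true sums within $1/4$.

Cover $[-D,D]^d$ by cubes of side $1/4$. For each cube, minimize $\sum x_i\,\mathrm{cost}(i)$ over the small indices, subject to $0\le x_i\le1$ and $\sum x_i\sigma_i$ lying in the cube. An optimal vertex has at most $d$ fractional entries, since a linear dependence among their vectors would permit a perturbation in both directions. Rounding them down does not raise the cost and moves the sum by at most $1/4$.

List all unions of a large solution and a small solution. The state and cube of $S$ give a set of no greater cost whose sum is within $3/4$ of $\sigma(S)$. ∎

## B Proof of Proposition 2

We use the standard quantile compression (compare Li and Shi [2013]). Replacing a distribution by the uniform distribution on its quantiles of levels $1/k,2/k,\dots,1$ changes it by at most $1/k$ in Kolmogorov distance. Adding an independent variable, or multiplying by an independent nonnegative one, does not increase this distance.

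Under each $P_y$, multiply in the likelihood ratios one at a time and compress after each step, with $k=3n/\varepsilon$. The values $0$ and $\infty$ do not both occur under the same class. We obtain the laws of $\Lambda_S$ and $\Lambda_R$ within $\varepsilon/3$, on points of polynomial bit length.

Fix $T'$. For fixed $\Lambda_R$, the classifiers disagree on an interval of values of $\Lambda_S$. For fixed $\Lambda_S$, they disagree on a half-line of values of $\Lambda_R$. So the compressed laws estimate $\mathrm{ECA}(S,T')$ within $\varepsilon$ for all $T'$. The estimate is a step function of $T'$ with at most $2k$ breakpoints. Return its maximum and a maximizer. ∎

## C Proof of Proposition 3

A *threshold test* on $S$ is a convex combination of $[\Lambda_S>t]$ and $[\Lambda_S\ge t]$, for some $t\in[0,\infty]$. The agreement of a test is
$$\mathrm{Ag}(g)=\sum_y\pi_y\big(1-\mathbb E_yh-\mathbb E_yg+2\mathbb E_y[gh]\big).$$
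This is affine in $g$, so its maximum over threshold tests is $\mathrm{MAA}(S)$.

The Neyman–Pearson argument gives two facts about a threshold test $g$.

- It minimizes $r_p(g)=p(1-\mathbb E_1g)+(1-p)\mathbb E_0g$ for $p=1/(1+t)$. For every $p$, the minimum of $r_p$ over tests on $S$ is $b_S(p)$.
- It satisfies $\mathbb E_y[gh]=\Gamma_S^y(\mathbb E_yg)$ for both $y$. Indeed, $h$ thresholds the product of the conditionally independent variables $\Lambda_S$ and $\Lambda_R$, so $P_y(h=1\mid\mathbf f_S)$ is a nondecreasing function of $\Lambda_S$.

Let $g$ attain $\mathrm{MAA}(S)$. The threshold tests on $S'$ form a continuous path from $0$ to $1$. One of them, $g'$, therefore satisfies $\mathbb E_0g'+\mathbb E_1g'=\mathbb E_0g+\mathbb E_1g$. Write $\mathbb E_0g'=\mathbb E_0g+s$ and $\mathbb E_1g'=\mathbb E_1g-s$. Then $r_p(g')=r_p(g)+s$ for all $p$.

At a $p$ for which $g'$ is optimal, we get $b_{S'}(p)\ge b_S(p)+s$, so $s\le\delta$. At a $p$ for which $g$ is optimal, we get $s\ge-\delta$. Overlap curves are 1-Lipschitz, so $|\mathbb E_y[g'h]-\mathbb E_y[gh]|\le2\delta$. Hence $\mathrm{Ag}(g')\ge\mathrm{Ag}(g)-5\delta$. Exchanging $S$ and $S'$ finishes the proof. ∎

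## D Proof of Proposition 4

We first show how to track a product.

**Claim 1.** *Let $z_1,\dots,z_n$ be efficiently computable complex numbers with $|z_i|\le1$. There are two rational coordinates under which matching implies $|\prod_Sz_i-\prod_{S'}z_i|=O(\varepsilon)$. Their absolute values over $S$ sum to $O(\varepsilon^{-2})(1+\sum_S|1-z_i|)$.*

*Proof.* Move each $z_i$ by at most $\varepsilon/n$ to a rational point of the unit disc. This changes any subset product by at most $\varepsilon$. Let $\ell_i$ be the principal logarithm of $z_i$ if $|z_i|\ge\varepsilon$, and $\ln\varepsilon$ otherwise. Then $|\ell_i|=O(L|1-z_i|)$.

For every $S$, either $e^{\ell(S)}=\prod_Sz_i$ or both have modulus at most $\varepsilon$. The exponential is 1-Lipschitz on the left half-plane. So we may use the real and imaginary parts of $\ell_i/\varepsilon$, rounded to within $1/n$. ∎

Define the Hellinger transform by a sum over instances possible under both classes:
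$$H_S(\xi)=\sum_{\mathbf f_S}\sqrt{P_0(\mathbf f_S)P_1(\mathbf f_S)}\;\Lambda_S^{\mathrm i\xi}=\prod_{i\in S}H_{\{i\}}(\xi).$$
Put $\beta_i=1-H_{\{i\}}(0)\in[0,1]$. Then $b_S(p)\le H_S(0)\le e^{-\beta(S)}$.

**Case 1: $\beta(S)\ge2L$.** For each $j\geq0$ with $2^j\le n$, form a sketch with the single coordinate $8\beta_i/2^j$, rounded to within $1/n$. The one with $2^j\le\beta(S)<2^{j+1}$ is bounded on $S$. Matching gives $\beta(S')\ge\beta(S)/2\ge L$, so both risks are at most $\varepsilon$.

**Case 2: $\beta(S)<2L$.** Apply Claim 1 to $z_i=H_{\{i\}}(\xi)$ at each of the $O(L/\varepsilon)$ points $\xi=(1+\varepsilon)^j-1$ in $[0,1/\varepsilon]$.

To see that this sketch is bounded on $S$, note that for $a,b\ge0$,
$$\Big|\sqrt{ab}\,(a/b)^{\mathrm i\xi}-\tfrac{a+b}2-\mathrm i\xi(a-b)\Big|=O(1+\xi^2)\,(\sqrt a-\sqrt b)^2,$$
where the first term is zero if $ab=0$. For $a/b\in[1/2,2]$, this is Taylor's theorem in $\ln(a/b)$. Otherwise it follows from $(\sqrt a-\sqrt b)^2=\Omega(a+b)$. Summing over the values of $F_i$ gives $|H_{\{i\}}(\xi)-1|=O(1+\xi^2)\beta_i$, as needed.

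Each $H_S$ is 2-Lipschitz, because $\sqrt{ab}\,|\ln(a/b)|\le|a-b|$. Also $H_S(-\xi)=\overline{H_S(\xi)}$. Matching therefore gives $|H_S(\xi)-H_{S'}(\xi)|=O(\varepsilon(1+|\xi|))$ for $|\xi|\le1/\varepsilon$. Elsewhere the difference is at most $2$.

Finally, $\min(a,b)=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$, and $e^{-|x|/2}$ is the characteristic function of a Cauchy law. Thus, for $0<p<1$,
$$b_S(p)=\sqrt{p(1-p)}\int_{\mathbb R}H_S(\xi)\Big(\frac p{1-p}\Big)^{\mathrm i\xi}\frac{2\,d\xi}{\pi(1+4\xi^2)}.$$
Integrating the bounds gives $\|b_S-b_{S'}\|_\infty=O(\varepsilon L)$. ∎

## E Proof of Proposition 5

All probabilities here are under $P_y$.

**Rational weights.** We can write $h=[Z>0]$ almost surely, where $Z=W_{[n]}$ is never zero and each $W_i$ is a rational-valued function of $F_i$ with polynomial bit length. Indeed, $h=[\Lambda_{[n]}\ge t]$, and an infinite $t$ can be replaced by a number above all finite values of $\Lambda_{[n]}$. Any nonzero finite value of $\ln\Lambda_{[n]}-\ln t$ has magnitude at least $2^{-N^{O(1)}}$. Lower $\ln t$ by half this bound, round all finite logarithms finely enough, and absorb the threshold in $W_1$. Infinite logarithms have only one sign under $P_y$, so a sufficiently large number of that sign can replace them.

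**Scale.** Approximate the law of $Z$ within $\varepsilon/2$ as in Appendix B. Let $\tau$ be the largest power of two for which the estimate of $\Pr(|Z|\le\tau)$ is at most $3\varepsilon$. Rescale the weights so that $\tau=\varepsilon^{-2}$. Then
$$\Pr(|Z|\le\tau)\le4\varepsilon,\qquad\Pr(|Z|\le2\tau)\ge2\varepsilon.\tag{2}$$

Let $W_i'$ be an independent copy of $W_i$, and put $\eta_i=\mathbb E\min\{1,(W_i-W_i')^2\}$. The inequality of Esseen [1968] states that $Z$ lies in any unit interval with probability $O((\sum_i\eta_i)^{-1/2})$. By (2), some unit interval has probability at least $\varepsilon^3/2$. Hence $\sum_i\eta_i\le K_0$ for a positive integer $K_0=O(\varepsilon^{-6})$.

**Construction.** We center as in the classical proof of Kolmogorov's uniform limit theorem. Choose a support point $w_i$ with $\mathbb E\min\{1,(W_i-w_i)^2\}\le\eta_i$. Call $i$ *quiet* when $|W_i-w_i|\le1$. Let $a_i$ and $s_i\le1$ be the mean and variance of $W_i$ given that $i$ is quiet, and put $v_i=s_i\Pr(i\text{ quiet})$. Let $Y_i=0$ when $i$ is quiet. Otherwise let $Y_i$ be a nearest integer to $K_0(W_i-a_i)$. Both $v_i$ and $\Pr(i\text{ not quiet})$ are at most $\eta_i$.

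For each $S$, we couple $W_S$ with
$$W_S^*=a(S)+Y_S/K_0+G_S,\qquad G_S\sim\mathcal N(0,v(S))\text{ independent of }Y_S,$$
so that $\mathbb E|W_S-W_S^*|\le4$. Condition on the set $I\subseteq S$ of quiet indices and on the values of the other weights in $S$. There are three errors.

1. Rounding contributes at most $1$ in expectation.
2. For independent centered $X_i$ of total variance $s>0$, the Wasserstein-1 distance from their sum to $\mathcal N(0,s)$ is at most $\sum\mathbb E|X_i|^3/s$ [Goldstein, 2010]. Since $|W_i-a_i|\le2$ on $I$, replacing $\sum_I(W_i-a_i)$ by $\mathcal N(0,s(I))$ costs at most $2$.
3. We have $\mathbb Es(I)=v(S)$ and $\operatorname{Var}s(I)\le v(S)$. Changing the Gaussian's variance to $v(S)$ therefore costs at most $\mathbb E|\sqrt{s(I)}-\sqrt{v(S)}|\le1$.

The conditional law of the final Gaussian does not depend on the conditioning, so it is independent of $Y_S$.

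Use independent couplings for $S$ and $R$, and put $Z^*=W_S^*+W_R^*$. Markov's inequality gives $\Pr(|Z-Z^*|>\tau)\le8\varepsilon^2$. By (2), $Z$ and $Z^*$ have different signs with probability $O(\varepsilon)$, and $\Pr(|Z^*|\le3\tau)\ge\varepsilon$. Conditioning on the Gaussians shows that $Y_{[n]}$ has an atom of mass at least $\varepsilon/(6\tau K_0+1)$. This proves (1), with $K=(6\tau K_0+1)/\varepsilon$.

**Comparing overlaps.** For independent real $U,V$, let $\Gamma_{U,V}(q)$ be the largest $\mathbb E[g\cdot[U+V>0]]$ over tests $g(U)$ of mean $q$. Put $m(u)=\Pr(u+V>0)$. Then $\Gamma_{U,V}(q)$ is the integral over $[1-q,1]$ of the quantile function of $m(U)$. The maximum does not change if the test sees further variables that, jointly with $U$, are independent of $V$. In particular, $\Gamma^y_S=\Gamma_{W_S,W_R}$. Two bounds on $\|\Gamma_{U,V}-\Gamma_{U',V'}\|_\infty$ follow.

(a) If $(U,U')$ is independent of $(V,V')$, it is at most $\Pr([U+V>0]\ne[U'+V'>0])$. To see this, let the tests in both problems see $(U,U')$.

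(b) It is at most $d_{\rm Kol}(U,U')+d_{\rm Kol}(V,V')$. Changing $V$ moves $m$ uniformly by at most the second term. Since $m$ is monotone with values in $[0,1]$, changing $U$ moves the distribution function of $m(U)$ by at most the first term in $L^1$. The quantile function moves by the same $L^1$ distance.

By (a), $\Gamma_S^y$ is within $O(\varepsilon)$ of the curve of $(W_S^*,W_R^*)$. The same holds for $S'$ even if its Gaussians are given variances $v(S)$ and $v(R)$, since $|v(S)-v(S')|\le1$ means that this adds at most $1$ to each coupling error. Moving a constant from $U$ to $V$ leaves $\Gamma_{U,V}$ unchanged, and $a(S)+a(R)=a(S')+a(R')$. Now (b) gives the stated inequality for every shift $s$. ∎

## F Proof of Proposition 6

### F.1 Finding a Core

The *span* of integers $\gamma_1,\dots,\gamma_r$ is $\{\mathbf z\cdot\gamma:\mathbf z\in\{-1,0,1\}^r\}$. To *scan* a sequence, keep each term that lies outside the span of those already kept. The kept terms have distinct subset sums, and their span contains the whole sequence. This greedy device is used by Tao and Vu [2009]. The conclusion we draw is of the type given by Arak's inequalities [Eliseeva et al., 2015]. We prove the algorithmic form that we need.

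Let $D_i=Y_i-Y_i'$, with independent copies $Y_i'$, and let $\mu$ be the sum of the laws of the $D_i$. Scan $D_1,\dots,D_n$. Let $k$ be the number kept, and let $\rho_i$ be the conditional probability of keeping $D_i$ given the earlier terms.

The sum $Y_{[n]}$ has the law of $\sum_i(Y_i'+b_iD_i)$ with independent fair bits $b_i$. Given everything except the bits of the kept terms, this sum is uniform on $2^k$ values. So (1) gives $\mathbb E2^{-k}\ge1/K$.

Since $1-(1-2^{-1/2})\rho_i\le e^{-\rho_i/4}$, successive conditioning also gives
$$\mathbb E\big[2^{-k/2}e^{\sum\rho_i/4}\big]\le1.$$
Comparing the two expectations, some outcome has $2^{-k/2}e^{-\sum\rho_i/4}\ge1/K$. Its final span $\mathcal G_0$ has $k\le2\log_2K$ generators and at most $K^4$ points. Spans only grow during the scan, so $\mu(\mathbb Z\setminus\mathcal G_0)\le\sum\rho_i\le4\ln K$.

To find a comparable span, call $x\ne0$ *frequent* if $\mu(x)\ge K^{-4}$. By (1), there are at most $2K^5$ frequent points. The other nonzero points of $\mathcal G_0$ have total mass at most $1$. Scanning the frequent points of $\mathcal G_0$ keeps $r$ of them, and counting their subset sums gives $2^r\le(2r+1)^k$. Hence $r=O(L^2)$. By trying all $2^{\tilde O(1)}$ sets of at most this many frequent points, we find $\gamma\in\mathbb Z^r$ whose span $\mathcal G$ satisfies $\mu(\mathbb Z\setminus\mathcal G)=O(L)$.

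If $\Pr(Y_i=0)\ge1/2$, put $u_i=0$. Otherwise choose a support point $u_i$ minimizing $\Pr(Y_i-u_i\notin\mathcal G)$. In both cases this probability is at most $2\Pr(D_i\notin\mathcal G)$. Replace $Y_i$ by $Y_i-u_i$ and put $p_i=\Pr(Y_i\notin\mathcal G)$. We now have
$$\sum_ip_i=O(L),\qquad\sum_i\Pr(Y_i\ne0)\le2K.$$

Only $O(L/\varepsilon)$ indices have $p_i>\varepsilon$. Give each its own coordinate, equal to $2$ on that index and $0$ elsewhere. Matching sets contain the same such indices, and adding a common independent summand does not increase $d_{\rm Kol}$. We set all further coordinates to zero on these indices and assume from now on that every $p_i\le\varepsilon$.

Write the law of $Y_i$ as $(1-p_i)A_i+p_iB_i$, where $A_i$ is its law conditioned on $\mathcal G$. Let $A_S$ be the convolution of the $A_i$ over $S$. Since $0\in\mathcal G$, we have $\sum_i(1-A_i(0))\le2K$.

### F.2 Shortening the Core

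Frank and Tardos [1987] compute, in polynomial time from $\gamma\in\mathbb Q^r$ and a positive integer $m$, a vector $\tilde\gamma\in\mathbb Z^r$ with $\|\tilde\gamma\|_\infty\le2^{4r^3}m^{r(r+2)}$ such that $\mathbf z\cdot\tilde\gamma$ and $\mathbf z\cdot\gamma$ have the same sign for all integer $\mathbf z$ with $\|\mathbf z\|_1<m$. Apply this with $m=2rk_0+1$, where $k_0=4K/\varepsilon$. Let $M=2^{\tilde O(1)}$ be a power of two that is at least $1/\varepsilon$ and $rk_0\|\tilde\gamma\|_\infty$.

Fix a representation $x=\mathbf z(x)\cdot\gamma$ with $\mathbf z(x)\in\{-1,0,1\}^r$ for each $x\in\mathcal G$, taking $\mathbf z(0)=0$. A *core sum* $X$ is a signed sum of independent draws from the $A_i$ that uses each index at most twice. Its *image* $\tilde X$ replaces every draw $x$ by $\mathbf z(x)\cdot\tilde\gamma$.

With probability at least $1-\varepsilon$, at most $k_0$ draws are nonzero. The total coefficient vector then lies in the $\ell_1$ ball of radius $rk_0$, on whose integer points $\gamma$ and $\tilde\gamma$ induce the same order. So any core sums $X,X'$ satisfy
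$$\Pr(|\tilde X|>M)\le\varepsilon,\qquad d_{\rm Kol}(X,X')\le d_{\rm Kol}(\tilde X,\tilde X')+2\varepsilon.\tag{3}$$
Write $\varphi$ for characteristic functions. Fourier inversion on the intervals $[-M,t]$, $t\le M$, gives
$$d_{\rm Kol}(X,X')\le O(\varepsilon)+\int_{-\pi}^{\pi}|\varphi_{\tilde X}(\theta)-\varphi_{\tilde X'}(\theta)|\,w(\theta)\,d\theta,\tag{4}$$
where $w(\theta)=\min\{2M+1,\pi/|\theta|\}$ has integral $O(\log M)=\tilde O(1)$. Let $\varphi_i$ be the characteristic function of the image of one draw from $A_i$.

### F.3 Separating the Exceptions

When $Y_i$ leaves $\mathcal G$, its draw from $A_i$ is missing, so the core and the exceptions are dependent. We compensate by subtracting an independent draw. Let $A_i^-$ be the reflection of $A_i$, and put $\nu_i=p_i\,B_i*A_i^-$. Let $\mathrm{CP}(\nu)$ be the compound Poisson law with intensity $\nu$. We claim that, for every $S$,
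$$d_{\rm Kol}\big(Y_S,\ A_S*\mathrm{CP}(\nu(S))\big)=\tilde O(\varepsilon).\tag{5}$$

Put $Q_i=(1-p_i)\delta_0+\nu_i$. Replace the laws of the $Y_i$, $i\in S$, by $A_i*Q_i$ one at a time. The change in factor $i$ is
$$p_i\,B_i*(A_i*A_i^--\delta_0).$$
Every other factor $j$, whether already replaced or not, equals $(1-p_j)A_j$ plus $p_j$ times a probability law. Expand these mixtures, and recall that convolution with a probability law does not increase $d_{\rm Kol}$. Step $i$ then costs at most
$$p_i\,\mathbb E_J\,d_{\rm Kol}(A_J*A_i*A_i^-,\,A_J),$$
where $J$ contains each $j\in S\setminus\{i\}$ independently with probability $1-p_j$.

Put $x_j=1-|\varphi_j(\theta)|^2\in[0,1]$, so that $p_j+(1-p_j)|\varphi_j(\theta)|\le e^{-x_j/4}$. By (4), all steps together cost at most
$$O(\varepsilon L)+\int_{-\pi}^{\pi}\sum_{i\in S}p_ix_i\,e^{-(x(S)-1)/4}\,w(\theta)\,d\theta .$$
The sum is at most $\varepsilon\,x(S)e^{-(x(S)-1)/4}\le2\varepsilon$, so the total is $\tilde O(\varepsilon)$.

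Finally, $Q_i$ is within $p_i^2$ of $\mathrm{CP}(\nu_i)$ in total variation, by Le Cam's coupling of a Bernoulli and a Poisson variable. Since $\sum p_i^2=O(\varepsilon L)$, this proves (5). It remains to sketch the two factors in (5).

### F.4 Sketching the Exceptions

The measure $\sum_i\nu_i$ has mass $O(L)$. For each positive multiple $j\varepsilon$ up to this mass, let $t_j$ be the first point at which its cumulative mass reaches $j\varepsilon$. Use the $O(L/\varepsilon)$ coordinates $\nu_i((-\infty,t_j])/\varepsilon$, which are bounded on $[n]$.

Every lower half-line differs from one of these half-lines, or from the empty set, by mass at most $\varepsilon$. If $S'$ matches $S$, the signed measure $\Delta=\nu(S')-\nu(S)$ therefore has magnitude at most $2\varepsilon$ on every lower half-line and on $\mathbb Z$. For $0\le s\le1$,
$$\frac d{ds}\mathrm{CP}(\nu(S)+s\Delta)=\mathrm{CP}(\nu(S)+s\Delta)*(\Delta-\Delta(\mathbb Z)\delta_0).$$
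Integrating shows that the two compound Poisson laws are within $4\varepsilon$ in Kolmogorov distance.

### F.5 Sketching the Core

The next claim uses periodized dyadic windows, as in Chen et al. [2026]. We take the windows nonnegative, so that periodization can only overcount, as in the Count-Min sketch [Cormode and Muthukrishnan, 2005]. A frequency set chosen for $X$ then works against all $X'$ at once.

**Claim 2.** *Call an integer variable $X$ short if $\Pr(|X|>M)\le\varepsilon$. There is an explicit family of $2^{\tilde O(1)}$ frequency sets, each of size $\tilde O(1/\varepsilon)$, with the following property. For every short $X$, some member $\Omega$ ensures $d_{\rm Kol}(X,X')=\tilde O(\varepsilon)$ for all short $X'$ with $|\varphi_X-\varphi_{X'}|=O(\varepsilon)$ on $\Omega$.*

*Proof.* Let $\Phi$ be the distribution function of the average of $L$ independent uniform variables on $[0,1]$. The window $f(u)=\Phi(u)-\Phi(u/2)$ takes values in $[0,1]$ and vanishes outside $[0,2]$. Define $\kappa$ by $2^\kappa=2M^2$, and put
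$$\psi(x)=\sum_{k=0}^{\kappa-1}f(x/2^k)=\Phi(x)-\Phi(x/2^\kappa).$$
On integers, $0\le\psi(x)\le[x>0]$. For $x\le2M$, we also have $\psi(x)\ge[x>0]-L\varepsilon$, since $\Phi(1/M)\le L/M$.

For $\theta\in\{\varepsilon(1+\ell/M):\ell=0,\dots,M-1\}$, define
$$f_\theta(u)=\sum_{j\in\mathbb Z}f(u-j/\theta),\qquad\psi_\theta(x)=\sum_{k=0}^{\kappa-1}f_\theta(x/2^k)\ \ge\ \psi(x).$$

*The overcount is small.* The translates have disjoint supports, so $0\le f_\theta-f\le1$. The difference is nonzero at $u$ only if $u\theta$ is within $4\varepsilon$ of a nonzero integer. This requires $\lambda=|u|\varepsilon\ge1/4$.

If also $|u|\le2M$, the $M$ values $u\theta$ form a progression with step $\lambda/M\le2\varepsilon$. They come within $4\varepsilon$ of at most $\lambda+2$ integers, with at most $10\varepsilon M/\lambda$ values near each. So $f_\theta(u)\ne f(u)$ for at most a $90\varepsilon$ fraction of the $\theta$.

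Fix a sign and an integer $|t|\le M$. Since $X$ is short, the average over $\theta$ of $\mathbb E(\psi_\theta-\psi)(\pm X-t)$ is at most $91\kappa\varepsilon$. At least half of the $\theta$ therefore satisfy
$$\mathbb E(\psi_\theta-\psi)(\pm X-t)\le182\kappa\varepsilon.\tag{6}$$
By a union bound, some set $\Theta$ of $O(\log M)$ values contains such a $\theta$ for every sign and every $t$.

*Few frequencies suffice.* We have $f_\theta(u)=\sum_jc_je^{2\pi\mathrm ij\theta u}$, where $c_j=\theta\hat f(2\pi j\theta)$. The density $\Phi'$ has Fourier transform of modulus at most $(2L/|s|)^L$. Hence
$$|\hat f(s)|\le\min\{2,\ (2/|s|)(2L/|s|)^L\}.$$
With $j_0=L/\varepsilon$, this gives
$$\sum_{|j|\le j_0}|c_j|=O(L),\qquad\sum_{|j|>j_0}|c_j|\le\sum_{|j|>j_0}\frac1{\pi|j|}\Big(\frac{j_0}{\pi|j|}\Big)^L\le\varepsilon.$$
Let
$$\Omega=\{2\pi j\theta/2^k:\theta\in\Theta,\ 0\le k<\kappa,\ |j|\le j_0\}.$$
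Our family consists of these sets for all $M^{O(\log M)}$ choices of $\Theta$. Closeness of the characteristic functions on $\Omega$ makes $\mathbb E\psi_\theta(\pm X'-t)$ and $\mathbb E\psi_\theta(\pm X-t)$ differ by $O(\kappa L\varepsilon)$ for each $\theta\in\Theta$.

Choosing $\theta\in\Theta$ to satisfy (6), we obtain
$$\begin{aligned}\Pr(\pm X'>t)&\le\mathbb E\psi_\theta(\pm X'-t)+\tilde O(\varepsilon)\\&\le\mathbb E\psi_\theta(\pm X-t)+\tilde O(\varepsilon)\le\Pr(\pm X>t)+\tilde O(\varepsilon).\end{aligned}$$
The two signs bound the difference of the distribution functions from both sides on $[-M,M)$. Shortness bounds it elsewhere. ∎

For each $\Omega$ in the family, form a sketch from the coordinates of F.1 and F.4, together with those of Claim 1 for $z_i=\varphi_i(\omega)$ at every $\omega\in\Omega$. Its dimension is $\tilde O(1/\varepsilon)$. It is bounded on $[n]$, because $\sum_i|1-\varphi_i(\omega)|\le4K$.

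Given $S$, choose $\Omega$ for the image of a core sum with law $A_S$. If $S'$ matches $S$, then Claim 2 and (3) give $d_{\rm Kol}(A_S,A_{S'})=\tilde O(\varepsilon)$. Combining this with F.4, and with (5) for both sets, proves the proposition. ∎

## G Proof of Proposition 7

Take a graph with $n$ vertices and constant maximum degree $\Delta$, and an integer $2\le k\le n$. Give its edges distinct labels. Add private labels so that every vertex has exactly $\Delta$ labels, counting those of its edges. Number all labels $1,\dots,m$, where $m\le\Delta n$.

**A product distribution.** Under $\mu$, each vertex feature *fires* independently with probability $q=1/(2n)$, and otherwise equals $0$. A firing feature equals $4m\pm\ell$, with a uniform sign and a uniform label $\ell$ of its vertex. So each feature has $2\Delta+1$ values. Put $h_S=[\sum_{i\in S}F_i>8m]$ and $h=h_{[n]}$.

If $h_S=1$, then $h=1$. If $h_S=0$, then $h=0$ whenever nothing outside $S$ fires, which has probability at least $1/2$. Thus $h_S$ is a best predictor of $h$ from $\mathbf F_S$. Its agreement is $\mu(h=0)+\mu(h_S=1)$, which is nondecreasing in $S$.

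One firing feature never exceeds $8m$, and three always do. Two do so when $\pm\ell\pm\ell'>0$. This signed sum is symmetric. It is zero with probability $1/(2\Delta^2)$ for adjacent vertices, and never for nonadjacent ones. So for $|S|=k$, the agreement is a quantity independent of $S$, minus
$$\frac{q^2(1-q)^{k-2}}{4\Delta^2}\,\mathrm{edges}(S),$$
where $\mathrm{edges}(S)$ counts the edges inside $S$. The coefficient is at least $1/(32\Delta^2n^2)$.

**A classifier.** Take a uniform class, $P_0=\mu$, and
$$P_1(F_i=x)\propto\mu(F_i=x)(1+n^{-5})^x.$$
These parameters have polynomial bit length. The posterior on any subset strictly increases with the sum of its features. Hence a rational threshold realizes $h$, and every $h_S$ is a trimming. The total sum is $O(n^2)$, so the feature distribution is within $O(n^{-3})$ of $\mu$ in total variation.

Use unit costs and budget $k$. Padding the features of an $\varepsilon$-optimal trimming to size $k$ yields a set $S$ with
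$$\mathrm{edges}(S)\le\min_{|S'|=k}\mathrm{edges}(S')+32\Delta^2n^2\varepsilon+O(1/n).\tag{7}$$

**Consequences.** For $\Delta=3$, $\varepsilon=1/(600n^2)$ and large $n$, (7) decides whether an independent set of size $k$ exists. This problem is NP-complete [Garey et al., 1976], which proves the first assertion.

For the second, we use the quasi-linear PCP theorem [Dinur, 2007] with the bounded-degree reductions of Papadimitriou and Yannakakis [1991]. They give constants $\Delta,c>0$ and a polynomial-time map from 3-CNF formulas with $s$ clauses to pairs $(G,k)$. The graph $G$ has maximum degree at most $\Delta$ and $n\le s\log^{O(1)}s$ vertices. If the formula is satisfiable, $G$ has an independent set of size $k$. Otherwise all its independent sets have size at most $k-cn$, so every $k$-set contains at least $cn$ edges.

By (7), accuracy $\varepsilon=c/(64\Delta^2n)$ distinguishes these cases. For a large enough constant $a$, the running time in the proposition would be $2^{o(s)}$, contradicting ETH. ∎

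## H Proof of Proposition 8

We reduce from maximum coverage, as Krause and Guestrin [2005] did for information gain. For every $\delta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover the universe from those in which any $k$ sets cover at most a fraction $1-1/e+\delta$ [Feige, 1998]. We may assume that every element belongs to some set.

Let $C$ be uniform. Let $F_0$ be an independent uniform element of the universe, with cost $k+1$. For each set $j$, add a unit-cost feature $F_j$ that equals $C$ if $F_0$ belongs to that set, and is blank otherwise. This is a tree-augmented model, and with $T=1/2$ its decision is $h=C$.

Take budget $k$. An affordable subset covering a fraction $\rho$ of the universe reveals $C$ with probability $\rho$, and otherwise leaves the posterior at $1/2$. Its MAA is therefore $(1+\rho)/2$. If a full cover exists, an $\varepsilon$-optimal trimming covers a fraction at least $1-2\varepsilon$. This distinguishes the two cases once $\delta<1/e-2\varepsilon$. ∎
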